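# Estimation of Quadratic Covariation With Endogenous Sampling Times: Many Assets, Jumps and Measurable Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potiron and Mykland (2017) proved a central limit theorem for the Hayashi–Yoshida estimator when each of two assets is observed as an auxiliary process leaves a band. Their theorem requires continuous prices, continuous volatility and smooth boundaries. We prove a stable limit theorem for any number of assets, when the prices and the auxiliary processes form an Itô semimartingale with jumps of arbitrary activity. The volatility is only assumed measurable and locally bounded, with right limits at the price jumps. The boundaries need no smoothness, and the filtration is arbitrary. The limit is the sum of a bias, a conditionally Gaussian martingale and a new term carried by the jumps. We show that the bias vanishes for symmetric boundaries, and that the nondegeneracy condition on the auxiliary processes cannot be dropped.

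## 1 Introduction

Measuring how asset prices move together is a basic task of high-frequency econometrics. For a vector of log-prices $X=(X^1,\dots,X^m)$ with spot covariance $c^X$, the target is the quadratic covariation
$$[X^k,X^l]_t=\int_0^t c^{X,kl}_s\,ds+\sum_{s\le t}\Delta X^k_s\,\Delta X^l_s .$$
Asset $k$ is observed at its own times $0=\tau^k_0<\tau^k_1<\cdots$. With $I^k_i=(\tau^k_{i-1},\tau^k_i]$, the estimator of Hayashi and Yoshida (2005) is
$$HY^{kl}_t=\sum_{\tau^k_i\le t,\ \tau^l_j\le t}\big(X^k_{\tau^k_i}-X^k_{\tau^k_{i-1}}\big)\big(X^l_{\tau^l_j}-X^l_{\tau^l_{j-1}}\big)\mathbf 1_{\{I^k_i\cap I^l_j\neq\emptyset\}}. \tag{1}$$
Its limit theory is complicated by two features of the data: prices jump, and observation times depend on prices.

For continuous prices and strongly predictable times, the central limit theorem is due to Hayashi and Yoshida (2011). Jumps were treated by Jacod (2008) under regular sampling, and by Bibinger and Vetter (2015) under asynchronous exogenous sampling. Koike (2016) allows jumps and some endogeneity, but studies a pre-averaged estimator with a slower rate.

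Endogeneity produces an asymptotic bias. For one continuous asset, see Fukasawa (2010) and Li et al. (2014). Gobet and Stazhynski (2018) consider continuous vector processes sampled at common exit times. The closest work to ours is Potiron and Mykland (2017), hereafter PM. They introduced the *hitting boundary process with time process* (HBT) model and proved a central limit theorem for (1) with two continuous assets. Clinet and Potiron (2021) carried that theorem over to parametric noise, under the same assumptions on the model. For exit-time sampling with jumps, Vetter and Zwingmann (2017) found the limit of the realized variance of one asset on a regular grid. They assume deterministic characteristics and finitely many jumps, and explain why their method does not readily reach infinite activity.

This paper gives the limit of (1) in the HBT model for general Itô semimartingales. It contains the convergence in Theorem 1 of PM and settles three cases left open there:

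- infinitely many volatility jumps (their Remark 1);
- infinitely many price jumps (their Remark 6);
- an arbitrary number of assets (conjectured in their Remark 8).

Jumps may trigger observations, and may be common to prices, volatilities and boundaries. They add a term to the limit even when there are finitely many, which corrects a statement in Remark 6 of PM.

We borrow from PM the idea of comparing the model locally with a Markov model with constant coefficients. Their minorization argument is replaced by a Wiener chaos argument, which deduces the joint ergodicity of $m$ correlated sampling schemes from the renewal theorem for each one. We also use the stochastic integral form of the error from Hayashi and Yoshida (2011) and the separation of large and small jumps from Jacod (2008). The intervals that matter around a jump were identified by Bibinger and Vetter (2015). Renewal theory was applied to the position before a jump by Vetter and Zwingmann (2017).

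Section 2 defines the model and Section 3 gives examples. Section 4 states the results and describes the limit. Section 5 concludes, and the Appendix contains the proofs.

## 2 Definition of the model

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$ satisfy the usual conditions. Each asset has a *time process* $Z^k$, which may equal $X^k$. We assume that $Y=(X,Z)$ is an Itô semimartingale in $\mathbb R^{2m}$. Its characteristics are $b_t\,dt$, $c_t\,dt$ and $dt\,F_t(dy)$, with $b,c,F$ predictable. The diagonal blocks of $c$ are $c^X$ and $c^Z$. We observe on $[0,1]$. A model given only on $[0,1]$ can be continued by a Brownian motion with constant boundaries.

Fix $0<g^-<g^+$. Let $\mathcal G$ be the set of families $g=(d^k,u^k)_{k\le m}$ of continuous functions on $\mathbb R_+\times\{-,+\}$ such that $-d^k$ and $u^k$ take values in $[g^-,g^+]$. It carries the topology of locally uniform convergence.

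For each tick size $\alpha>0$, let $g^\alpha_t=(d_t^{\alpha,k},u_t^{\alpha,k})_k$ be a progressively measurable process in $\mathcal G$. Set $\tau^k_0=0$, $e^k_0=+$ and
$$\tau^k_i=\inf\Big\{t>\tau^k_{i-1}:\ \frac{Z^k_t-Z^k_{\tau^k_{i-1}}}{\alpha}\notin\big[d^{\alpha,k}_t,u^{\alpha,k}_t\big]\Big(\frac{t-\tau^k_{i-1}}{\alpha^2},\,e^k_{i-1}\Big)\Big\}, \tag{2}$$
where $e^k_i$ is the sign of $Z^k_{\tau^k_i}-Z^k_{\tau^k_{i-1}}$. These increments have modulus at least $\alpha g^-$, so the stopping times $\tau^k_i$ do not accumulate. We write $HY^\alpha$ for (1) computed at these times.

For $\tau^k_{i-1}\le t<\tau^k_i$, the *state* of asset $k$ consists of its *age* $\alpha^{-2}(t-\tau^k_{i-1})$, its *position* $\alpha^{-1}(Z^k_t-Z^k_{\tau^k_{i-1}})$ and its *sign* $e^k_{i-1}$. The vector of the $m$ states is $S^\alpha_t$.

## 3 Examples

**Example 1** (the model of PM). Take $m=2$, $Y$ continuous and $g^\alpha_t(a,e)=g_t(\alpha^2a)$, where $g_t$ is their boundary process. Under their assumptions, $g^\alpha_t$ converges to the constant boundaries $g_t(0)$. The choice $g^\alpha_t=g_t$ is also allowed, and keeps the dependence on age in the limit.

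**Example 2** (boundaries fixed between observations). For a continuous adapted $g$, let the boundaries of asset $k$ on $I^k_i$ be those of $g_{\tau^k_{i-1}}$. This is the structural duration model in Example 6 of PM.

**Example 3** (uncertainty zones). Consider the model of Robert and Rosenbaum (2012) with one-tick price changes and friction parameter $\eta$. Then $Z=X$ is continuous and
$$u^k(\cdot,+)=-d^k(\cdot,-)=1,\qquad u^k(\cdot,-)=-d^k(\cdot,+)=2\eta .$$
The first interval has different boundaries, which the dependence of $g^\alpha$ on $\alpha$ accommodates. As in PM, (1) is computed from the efficient prices.

## 4 Main result

### 4.1 Assumptions and theorem

The first assumption consists of local bounds. Its condition on $F$ holds for every Lévy process. It also holds when the jump coefficient $\delta$ satisfies the usual local bound $|\delta(t,z)|\wedge1\le\gamma(z)$ with $\gamma$ square integrable.

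**Assumption (B1).** There are stopping times $R_n\uparrow\infty$, constants $K_n$, and finite nonrandom functions $\kappa_n$ with $\kappa_n(0+)=0$, such that for $0<t\le R_n$, $k\le m$ and $0<\varepsilon\le1$,
$$|b_t|+|c_t|\le K_n,\qquad c^{Z,kk}_t\ge 1/K_n,\qquad \int(|y|^2\wedge\varepsilon^2)\,F_t(dy)\le\kappa_n(\varepsilon).$$

The second assumption concerns the time processes only. The matrix $c^X$ may be singular.

**Assumption (B2).** For almost every $t$, the matrix $c^Z_t$ is a.s. invertible.

The third is a weak form of right-continuity of the boundaries. Here and below, $r\downarrow t$ allows $r=t$.

**Assumption (B3).** There is a predictable process $g$ in $\mathcal G$ such that, for almost every $t$, a.s. $g^\alpha_r\to g_t$ as $\alpha\to0$ and $r\downarrow t$.

The last assumption is void when $X$ is continuous.

**Assumption (B4).** Almost surely, at each jump time $T$ of $X$ there are $g_{T+}\in\mathcal G$ and a matrix $c_{T+}$ with $c^Z_{T+}$ invertible, such that
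$$\lim_{h\to0}\frac1h\int_T^{T+h}|c_r-c_{T+}|\,dr=0,\qquad \lim_{\alpha\to0,\ r\downarrow T}g^\alpha_r=g_{T+}.$$

For instance, (B2)–(B4) hold if the covariance and the boundaries are càdlàg in $t$, the boundaries do not depend on $\alpha$, and $c^Z$ is always invertible. The left limits then serve as predictable versions. Assumptions (A1)–(A3) of PM imply (B1)–(B4) in Example 1.

**Theorem 1.** *Assume (B1)–(B4). As $\alpha\to0$, stably in law and jointly at any finite set of times $t\in[0,1]$,*
$$\alpha^{-1}\big(HY^\alpha_t-[X,X]_t\big)\longrightarrow U_t+U_t^\top, \tag{3}$$
*where $U_t$ is the $m\times m$ matrix with entries*
$$U^{kl}_t=\int_0^t\beta^{kl}_s\,dX^k_s+G^{kl}_t+\sum_{T\le t}\Delta X^k_T\,\xi^{kl}_T . \tag{4}$$
*The process $\beta$ is predictable and locally bounded. Conditionally on $\mathcal F$, $G$ is a continuous centered Gaussian martingale, the matrices $\xi_T$ are centered, and $G$ and all the $\xi_T$ are independent. These quantities are defined in (6)–(8). If $X$ is continuous, (3) holds as a convergence of processes.*

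**Remark 1** (comparison with PM). For two continuous assets, the bias is $\int_0^t\beta^{12}dX^1+\int_0^t\beta^{21}dX^2$. In the notation of (6), the spot asymptotic variance is
$$c^{X,11}\Sigma^{12,12}+2c^{X,12}\Sigma^{12,21}+c^{X,22}\Sigma^{21,21}.$$
Even in this case, Theorem 1 removes the following hypotheses of PM:

- continuity of the volatility and of the time processes;
- the uniform bound on the correlation of the time processes;
- Hölder continuity in $t$ of the boundaries, and their differentiability and eventual constancy in the age;
- the Brownian filtration.

**Remark 2** (bias). The bias is an integral against the whole price, jumps included. The series in (4) converges in $\mathcal F$-conditional mean square.

### 4.2 Truncation and the role of nondegeneracy

Finitely many price jumps can be removed by truncation, as in Mancini (2009). The jumps of the time processes remain unrestricted.

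**Corollary 2.** *Assume (B1)–(B3), and suppose that $F_t(\{(x,z):x\ne0\})$ is locally bounded. Let $X'=X-\sum_{s\le\cdot}\Delta X_s$ and $0<\varpi<1$. Define $\widetilde{HY}^\alpha$ by (1), with every increment of modulus above $\alpha^\varpi$ replaced by zero. Then $\alpha^{-1}(\widetilde{HY}^\alpha-\int_0^\cdot c^X_sds)$ converges stably, as a process, to $U'+U'^\top$, where $U'^{kl}=\int_0^\cdot\beta^{kl}dX'^k+G^{kl}$.*

Without (B2) there may be no limit at all.

**Proposition 3.** *There is a model with $m=2$, $Y$ continuous and boundaries $\pm1$ that satisfies (B1), (B3) and (B4), but in which the finite-dimensional laws of $\alpha^{-1}(HY^{\alpha,12}-[X^1,X^2])$ do not converge.*

### 4.3 Computation of the bias, the variance and the jump term

For any family of observation times we use the following notation.

- $\tau^-_k(t)$ is the last observation of asset $k$ strictly before $t$, and $\tau^-_{kl}(t)$ is the last observation of asset $l$ at or before $\tau^-_k(t)$. Each is $0$ if there is no such observation.
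- $\tau^+_k(t)$ is the first observation of asset $k$ at or after $t$, and $\tau^+_{kl}(t)=\tau^+_l(\tau^+_k(t))$.

For $0<r<t$, the definitions give
$$\tau^-_{kl}(t)<r\iff\tau^-_k(t)<\tau^+_l(r)\iff t\le\tau^+_{lk}(r). \tag{5}$$

Fix $g\in\mathcal G$ and a covariance matrix $c$ with $c^Z$ invertible. Let $\mathcal S(g)=\prod_k\mathcal S^k(g)$, where
$$\mathcal S^k(g)=\{(a,p,e):\ a\ge0,\ d^k(a,e)<p<u^k(a,e)\}.$$
The *frozen model* started from $x=(a_k,p_k,e_k)_k\in\mathcal S(g)$ is driven by a Brownian motion $B=(B^X,B^Z)$ with covariance $c$ and $B_0=0$. Until its first observation, asset $k$ has state $(a_k+v,\,p_k+B^{Z,k}_v,\,e_k)$ at time $v$. It is observed and reset by the rule (2), with $\alpha=1$ and boundaries $g$. We write $S_v$ for the state and set
$$H^{kl}_v=B^{X,l}_v-B^{X,l}_{\tau^-_{kl}(v)},\qquad \Xi_v=(S_{v-},H_v).$$

**Lemma 4.** *There is a probability law $\pi_{c,g}$, measurable in $(c,g)$, such that for every bounded continuous $\phi$,*
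$$\delta_L(c,g):=\sup_{x\in\mathcal S(g)}\big|\mathbb E_x\phi(\Xi_L)-\pi_{c,g}(\phi)\big|\to0\qquad(L\to\infty).$$
*Under $\pi_{c,g}$, the age and position of each asset have a joint density. Each moment of $H$ is bounded in terms of $m$, $g^\pm$, $|c|$ and $\max_k1/c^{Z,kk}$.*

Put $\pi_t=\pi_{c_t,g_t}$. Where $c^Z_t$ is singular, let $\pi_t$ be a fixed Dirac mass. That set is predictable and has measure zero, so a.s. it contains no jump time. Define
$$\beta^{kl}_t=\mathbb E_{\pi_t}[H^{kl}],\qquad \Sigma^{kl,k'l'}_t=\operatorname{Cov}_{\pi_t}(H^{kl},H^{k'l'}), \tag{6}$$
$$\mathbb E\big[G^{kl}_tG^{k'l'}_t\,\big|\,\mathcal F\big]=\int_0^tc^{X,kk'}_s\,\Sigma^{kl,k'l'}_s\,ds. \tag{7}$$

At a jump time $T$ of $X$, the conditional law of $\xi_T$ is obtained as follows.

1. Draw $((a_k,p_k,e_k)_k,H)$ from $\pi_T$.
2. Declare asset $k$ observed at time $0$ if $\Delta Z^k_T\ne0$ or $p_k\notin(d^k_{T+},u^k_{T+})(a_k,e_k)$. In that case reset its state to $(0,0,e)$, where $e$ is the sign of $\Delta Z^k_T$, or of $p_k$ if $\Delta Z^k_T=0$. Leave the other assets unchanged.
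3. From the resulting state, run the frozen model $(c_{T+},g_{T+})$ with an independent $B$, and set
$$\xi^{kl}_T=H^{kl}-\beta^{kl}_T+B^{X,l}_{\tau^+_{kl}(0)}. \tag{8}$$

By Lemma 6 below and Wald's identities, $\xi_T$ is conditionally centered, with locally bounded variance.

**Corollary 5.** *If the limiting boundaries satisfy $u^k_t(a,e)=-d^k_t(a,-e)$ for all $k,t,a,e$, then $\beta=0$ almost everywhere, whatever the covariance process.*

This applies to Example 3. For one-tick price changes, it proves the conjecture in Section 6 of PM that uncertainty zones cause no asymptotic bias.

**Remark 3** (one asset). Let $m=1$ and $Z=X$, with constant boundaries $d<0<u$. By Step 1 of the proof of Lemma 4, the density of $H$ is the normalized Green function of $(d,u)$ at $0$. It is triangular, with mean $(u+d)/3$ and variance $(u^2-ud+d^2)/18$. The limit in (3) is therefore $\frac23(u+d)(X_t-X_0)$ plus a centered term of conditional variance $\frac29(u^2-ud+d^2)[X,X]_t$. The contribution of a jump is not Gaussian. For $u=-d$, this agrees with the limit of Vetter and Zwingmann (2017), whose scheme differs from (2) by returning to a fixed grid after a jump.

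**Remark 4** (finitely many jumps matter). Let $X=Z$ be a standard planar Brownian motion with an independent compound Poisson process added to its first coordinate. Take boundaries $\pm1$, so that $\beta=0$. Under $\pi$ the two states are independent. Each position has variance $1/6$, and the age and the residual duration have mean $5/6$. Hence $\operatorname{Var}H^{12}=5/6+1/6=1$ and $\operatorname{Var}\xi^{12}_T=1+5/6$. The limit of $\alpha^{-1}HY^{\alpha,12}_t$ has conditional variance
$$2t+\tfrac{11}6\sum_{T\le t}(\Delta X^1_T)^2 .$$
If the jumps are left out of $Z^1$, the constant $11/6$ becomes $8/3$. Thus independent jumps of finite activity do change the limit, contrary to Remark 6 of PM. Corollary 2 shows that the robustness asserted there holds after truncation.

## 5 Conclusion

We have obtained the limit law of the Hayashi–Yoshida matrix in the HBT model with jumps of arbitrary activity and measurable volatility. The bias, the Gaussian part and the jump term are all built from the limit law $\pi_{c,g}$ of the frozen model. We have not addressed the estimation of these quantities under (B1)–(B4), nor the variants of the model with random numbers of ticks per price change.

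## 6 Appendix

### 6.1 Reductions and notation

We may assume that the bounds of (B1) hold for all $t>0$ with a single $K$ and $\kappa$, and that $Y$ has bounded jumps. To see this, remove the jumps of $Y$ larger than $n$, stop at $R_n$, and continue with an independent standard Brownian motion, keeping $g^\alpha$. The new model satisfies the stronger bounds and inherits (B2)–(B4). It agrees with the old one on $[0,2]$ with probability tending to one as $n\to\infty$.

After a further enlargement of the space, the continuous martingale part of $Y$ is $Y^c=\int c^{1/2}dW$ for a standard Brownian motion $W$.

From now on $\alpha$ is small, and $C$ denotes constants that depend only on $m$, $g^\pm$ and the bounds just imposed. Write $\operatorname{osc}(V;I)=\sup_{r,s\in I}|V_r-V_s|$. The process $Y-Y_0$ is the sum of a drift with bounded derivative and a martingale whose angle bracket has bounded derivative. So, for $h\le1$ and predictable $V$,
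$$\|\operatorname{osc}(Y;[r,r+h])\|_2\le C\sqrt h,\qquad \mathbb E\sup_{t\le1}\Big|\int_0^tV_s\,dX^k_s\Big|^2\le C\,\mathbb E\int_0^1V_s^2\,ds. \tag{9}$$

For a finite stopping time $R$, let $W^{\alpha,R}_v=\alpha^{-1}(W_{R+\alpha^2v}-W_R)$. This is a standard Brownian motion independent of $\mathcal F_R$. Finally, set
$$H^{\alpha,kl}_t=\alpha^{-1}\big(X^{c,l}_t-X^{c,l}_{\tau^-_{kl}(t)}\big),\qquad \Xi^\alpha_t=(S^\alpha_{t-},H^\alpha_t).$$
The process $\Xi^\alpha$ is adapted and left-continuous, hence predictable.

### 6.2 Preliminary lemmas

**Lemma 6.** *The following bounds use only (B1).*

*(a) For a finite stopping time $R$, for $v\ge0$ and for $0<r\le t$,*
$$\mathbb P\big(\tau^+_{kl}(R)-R\ge v\alpha^2\,\big|\,\mathcal F_R\big)\le Ce^{-v/C},\qquad \mathbb P\big(\tau^-_{kl}(t)<r\,\big|\,\mathcal F_r\big)\le Ce^{-(t-r)/(C\alpha^2)}.$$

*(b) For a càdlàg adapted process $V$ and $q\ge1$,*
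$$\big\|\operatorname{osc}(V;[\tau^-_{kl}(t),t])\big\|_q\le C_q\sup_{r}\big\|\operatorname{osc}(V;[r,r+\alpha^2])\big\|_q .$$
*In particular, $\sup_{\alpha,t}\mathbb E|H^\alpha_t|^q<\infty$.*

*The same bounds hold in the frozen model with $\alpha=1$, uniformly in the initial state.*

*Proof.* (a) Work conditionally on $\mathcal F_R$. Let $z_v=\alpha^{-1}(Z^k_{R+\alpha^2v}-Z^k_R)$ and $\theta=n\wedge\inf\{v:|z_v|>2g^+\}$. The function $f(z)=\sqrt{1+z^2}-1$ is convex, so the jump terms in Itô's formula for $f(z_v)$ are nonnegative. Also $|f'|\le1$, $f(z)\le|z|$, and $f''$ is bounded below on $[-2g^+,2g^+]$. The drift of $z$ is at most $C\alpha$, and is zero in the frozen model. Therefore
$$(C^{-1}-C\alpha)\,\mathbb E\theta\le\mathbb Ef(z_\theta)\le\mathbb E|z_\theta|\le C\alpha\,\mathbb E\theta+C(\mathbb E\theta)^{1/2}.$$
Hence $\mathbb E\theta\le C$, uniformly in $n$.

Positions lie in $[-g^+,g^+]$. So if asset $k$ is not observed in $(R,R+v\alpha^2]$, then $|z|\le2g^+$ on $[0,v]$. For a large constant $v$, this has conditional probability at most $1/2$. Iteration gives an exponential tail. Applying it to asset $k$ at $R$, and then to asset $l$ at $\tau^+_k(R)$, proves the first bound. The second follows from (5).

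(b) With $t_j=(t-j\alpha^2)^+$,
$$\operatorname{osc}(V;[\tau^-_{kl}(t),t])\le\sum_{j\ge0}\operatorname{osc}(V;[t_{j+1},t_j])\,\mathbf 1_{\{\tau^-_{kl}(t)<t_j\}} .$$
The $j$th oscillation is $\mathcal F_{t_j}$-measurable. Condition on $\mathcal F_{t_j}$, apply (a), and sum the $L^q$ norms. The bound on $H^\alpha$ follows with $V=X^c$ from the Burkholder–Davis–Gundy inequality. ∎

**Lemma 7.** *Let $R$ be a bounded stopping time and $\bar c$ a bounded $\mathcal F_R$-measurable covariance matrix. On the event where $h^{-1}\int_R^{R+h}|c_r-\bar c|\,dr\to0$, we have for every $L$*
$$\sup_{v\le L}\big|\alpha^{-1}(Y_{R+\alpha^2v}-Y_R)-\bar c^{1/2}W^{\alpha,R}_v\big|\overset{\mathbb P}{\to}0 .$$
*The same holds with $Y^c$ in place of $Y$.*

*Proof.* For $Y^c$, the difference is a continuous martingale. Since $|c^{1/2}-\bar c^{1/2}|^2\le C|c-\bar c|$, its bracket at $L$ is at most $C\alpha^{-2}\int_R^{R+L\alpha^2}|c_r-\bar c|\,dr$. This tends to zero on the given event.

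For $Y-Y^c$, fix $\varepsilon$. A jump larger than $\varepsilon$ occurs in $(R,R+L\alpha^2]$ with probability $O(\alpha^2)$. The rescaled drift is $O(\alpha)$. The supremum of the rescaled compensated smaller jumps has second moment at most $4L\kappa(\varepsilon)$. Let $\alpha\to0$ and then $\varepsilon\to0$. ∎

**Lemma 8.** *In the frozen model started from $x\in\mathcal S(g)$, the following hold almost surely.*

*(i) Each asset is observed as soon as its position touches a boundary. In particular, $S_v\in\mathcal S(g)$ for all $v$.*

*(ii) A given time $v>0$ is not an observation time.*

*(iii) No two assets have a common positive observation time.*

*(iv) Run the rule (2), with $\alpha=1$, from any initial states $x_n\to x$, with any càdlàg paths $z_n\to B^Z$ and time-dependent boundaries $g^n_v\to g$, both locally uniformly in $v$. Then, for each $k$ and $i$, the $i$th positive observation time of asset $k$ and its sign converge to those of the frozen model.*

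*Proof.* By the strong Markov property, it suffices to prove (i) and (ii) for the first observation of an asset started from $(a,p,e)$. Write $z=B^{Z,k}$.

If the position touches a boundary strictly before leaving the closed band, then for some rationals $0<q<q'$,
$$\max_{[q,q']}\big(p+z_v-u^k(a+v,e)\big)=0\quad\text{or}\quad\min_{[q,q']}\big(p+z_v-d^k(a+v,e)\big)=0 .$$
Each of these variables is $z_q$ plus an independent variable, so it has no atom. This proves (i). An exit at time $v$ forces $z_v$ to take one of two given values, which proves (ii).

For (iii), let $\tau=\tau^k_i$ and $\tau'=\tau^l_j$ with $k\ne l$ and $i,j\ge1$. They are functionals of $B^{Z,k}$ and $B^{Z,l}$, whose correlation has modulus $\rho<1$. For such functionals, the hypercontractive inequality of Nelson (1973) and Hölder's inequality give $\mathbb E|\Phi\Psi|\le\|\Phi\|_{1+\rho}\|\Psi\|_{1+\rho}$. By (ii), we can cut $\mathbb R_+$ into $n$ intervals $I$ with $\mathbb P(\tau\in I)+\mathbb P(\tau'\in I)=2/n$. Then
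$$\mathbb P(\tau=\tau')\le\sum_I\mathbb P(\tau\in I,\ \tau'\in I)\le n\,(2/n)^{2/(1+\rho)}\to0 .$$

For (iv), fix a path satisfying (i) and use induction on $i$. For small $\delta>0$, the position stays a positive distance from both boundaries on $[\tau^k_{i-1},\tau^k_i-\delta]$. If it were not reset, it would be strictly outside the band at some time in $(\tau^k_i,\tau^k_i+\delta)$. Both facts persist for large $n$, because the previous observation time and sign converge and $z$ and $g$ are continuous. So the $i$th times converge. The increments then converge to a nonzero limit, and so the signs converge. ∎

It follows that $\Xi_L$ is almost surely continuous in the initial state, the driving path and the boundaries, in the sense of (iv). The same is true of $B^{X,l}_{\tau^+_{kl}(0)}$ once the set of assets observed at time $0$ is fixed. Property (iii) ensures that the order of observations of different assets is preserved. We combine this below with the continuous mapping theorem and its extended form (van der Vaart and Wellner (1996), Theorems 1.3.6 and 1.11.1).

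### 6.3 Proof of Lemma 4

*Step 1: one asset.* In this step $S$ denotes the state of asset $k$ alone. It is a strong Markov process on $\mathcal S^k(g)$ driven by $B^{Z,k}$. Let $\theta$ be its first positive observation time with sign $+$. At $\theta$ the process regenerates from $o=(0,0,+)$.

After any observation, the next sign is $+$ if $B^{Z,k}$ rises by $2g^+$ before falling by $g^-$. Together with Lemma 6(a), this gives $\sup_x\mathbb E_x\theta<\infty$. By Lemma 8(ii), the law of $\theta$ has no atom. For the same reason, $v\mapsto\mathbb E_o[f(S_v);\theta>v]$ is continuous when $f$ is bounded and continuous on $\mathcal S^k(g)$. This function is dominated by $\|f\|_\infty\mathbb P_o(\theta>v)$, so it is directly Riemann integrable. The key renewal theorem (Feller (1971), Section XI.1) yields
$$\mathbb E_of(S_v)\to\pi^k(f):=\frac1{\mathbb E_o\theta}\,\mathbb E_o\int_0^\theta f(S_r)\,dr .$$
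Conditioning at $\theta$ shows that $\mathbb E_xf(S_v)\to\pi^k(f)$ uniformly in $x$. The measure $\pi^k$ is a linear combination of occupation measures of $(v,B^{Z,k}_v)$ killed at the boundaries, so it has a density.

*Step 2: each chaos component converges.* We keep to asset $k$. Drive it by a standard Brownian motion $w$ on $(-\infty,0]$, multiplied by $(c^{Z,kk})^{1/2}$. Fix arbitrary sequences $x_j\in\mathcal S^k(g)$ and $t_j\to\infty$. Let $S^j$ be the state process started from $x_j$ at time $-t_j$. Let $\Pi_n$ be the projection on the $n$th Wiener chaos of $w$. We prove the following claim by induction on $n$.

> For every $v\le0$, every separable Hilbert space $\mathcal H$ and every bounded continuous $f:\mathcal S^k(g)\to\mathcal H$, the sequence $\Pi_nf(S^j_v)$ converges in $L^2$ as $j\to\infty$.

For a given $n$, it suffices to treat real $f$. Indeed, let $P_N$ be finite-rank projections increasing to the identity of $\mathcal H$. By Step 1,
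$$\limsup_j\big\|\Pi_n(f-P_Nf)(S^j_v)\big\|_2^2\le\pi^k\big(|f-P_Nf|^2\big),$$
and the right side tends to zero as $N\to\infty$. The case $n=0$ is then Step 1.

Let $n\ge1$, let $f$ be real, and fix $L>0$. Let $\mathcal H_L$ be the $L^2$ space of the increments of $w$ on $[v-L,v]$. Let $\Phi(y)\in\mathcal H_L$ be the value of $f$ at time $v$ for the process started from $y$ at time $v-L$. The map $\Phi$ is bounded, and it is continuous by Lemma 8. Viewed as an $\mathcal H_L$-valued functional of the increments before $v-L$, the variable $f(S^j_v)$ equals $\Phi(S^j_{v-L})$.

Write $\Pi'_i$ and $\Pi''_i$ for the chaos projections of the increments before $v-L$ and on $[v-L,v]$. Then $\Pi_n=\sum_{i=0}^n\Pi'_i\otimes\Pi''_{n-i}$, so
$$\Pi_nf(S^j_v)=\sum_{i<n}\Pi'_i\big[(\Pi''_{n-i}\Phi)(S^j_{v-L})\big]+\Pi'_n\big[f_L(S^j_{v-L})\big],\qquad f_L(y)=\mathbb E_yf(S_L).$$
The sum converges by the induction hypothesis. Since $\Pi'_n$ annihilates constants, the last term has norm at most $\sup_y|f_L(y)-\pi^k(f)|$. By Step 1, this is arbitrarily small for large $L$. The sequence is therefore Cauchy, and the claim follows.

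*Step 3: all assets.* Let $w=(w^k)_k$ be $B^Z$ with its coordinates normalized to unit variance. Choose $\rho\in(0,1)$ such that $1-\rho^2$ is below the least eigenvalue of its correlation matrix. We can realize
$$w=\sqrt{1-\rho^2}\,w'+\rho\,w'',$$
where $w'$ is a standard Brownian motion in $\mathbb R^m$, and $w''$ is an independent Brownian motion whose coordinates have unit variance.

Start the whole system from $x_j\in\mathcal S(g)$ at time $-t_j$. For bounded continuous $f_k$, let $\Phi^j_k(w^k)$ be $f_k$ evaluated at the state of asset $k$ at time $0$. Given $w''$, the $w^k$ are independent. Mehler's formula (Janson (1997), Chapter 4) then gives
$$\mathbb E\prod_k\Phi^j_k(w^k)=\mathbb E\prod_k\mathbb E\big[\Phi^j_k(w^k)\,\big|\,w''\big]=\mathbb E\prod_k\Big(\sum_{n\ge0}\rho^n\,\Pi_n\Phi^j_k\Big)(w''^k).$$
The $k$th factor is bounded by $\|f_k\|_\infty$. It converges in $L^2$ by Step 2, because $\rho<1$. Hence the expectations converge.

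The marginal laws converge on the Polish spaces $\mathcal S^k(g)$, so the joint laws are tight. They therefore converge weakly on $\mathcal S(g)$. Interlacing two sequences $(x_j,t_j)$ shows that the limit does not depend on the sequence.

*Step 4: the variable $H$.* The function $\psi_L(x)=\mathbb E_x\phi(\Xi_L)$ is bounded and continuous on $\mathcal S(g)$, by Lemma 8. The Markov property and Lemma 6(a) give, for $t>L$,
$$|\mathbb E_x\phi(\Xi_t)-\mathbb E_x\psi_L(S_{t-L})|\le C\|\phi\|_\infty e^{-L/C}.$$
By Step 3, $\mathbb E_{x_j}\phi(\Xi_{t_j})$ converges for every sequence $(x_j,t_j)$ with $t_j\to\infty$. Interlacing gives a common limit, and hence uniformity in $x$. Lemma 6 provides tightness and the moment bounds. Finally, $\pi_{c,g}$ is measurable in $(c,g)$ as the limit of the laws of $\Xi_L$ started from $(o,\dots,o)$ with $B=c^{1/2}W$. ∎

### 6.4 Computation of the limits of time averages

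**Lemma 9.** *Let $\phi$ be continuous with $|\phi(x,H)|\le C(1+|H|^2)$. Let $(V^\alpha)$ be a tight family of random elements of $L^2[0,1]$. Then*
$$\sup_{t\le1}\Big|\int_0^tV^\alpha_s\big(\phi(\Xi^\alpha_s)-\pi_s(\phi)\big)\,ds\Big|\overset{\mathbb P}{\to}0 .$$

*Proof. Step 1: reduction.* By Lemmas 4 and 6, $\phi(\Xi^\alpha)-\pi(\phi)$ is bounded in $L^2(\mathbb P\otimes ds)$. A compact subset of $L^2[0,1]$ is covered by finitely many small balls centered at step functions. By the Cauchy–Schwarz inequality, it therefore suffices to treat $V^\alpha=1$ and a fixed $t$. The moment bounds allow us to truncate $\phi$, so we assume $|\phi|\le1$.

Fix $L$ and put
$$Q^\alpha_s=\phi\big(\Xi^\alpha_{s+(L+1)\alpha^2}\big)-\pi_s(\phi),\qquad \Gamma^\alpha_s=\int_0^{(s-(L+1)\alpha^2)^+}Q^\alpha_r\,dr .$$
Then $\Gamma^\alpha_s$ is $\mathcal F_s$-measurable and $|\Gamma^\alpha_s|\le2$ for $s\le1$. Moreover,
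$$\mathbb E\Big(\int_0^t\big(\phi(\Xi^\alpha_s)-\pi_s(\phi)\big)ds\Big)^2=2\int_0^t\mathbb E[\Gamma^\alpha_sQ^\alpha_s]\,ds+O\big((L+1)\alpha^2\big).$$
We shall show that, for almost every $s$,
$$\limsup_{\alpha\to0}\big|\mathbb E[\Gamma^\alpha_sQ^\alpha_s]\big|\le2\,\mathbb E\,\delta_L(c_s,g_s)+Ce^{-L/C}. \tag{10}$$
Here $\delta_L$ is measurable, since by continuity its supremum can be restricted to rational ages and positions. Given (10), the lemma follows by letting $\alpha\to0$ and then $L\to\infty$, using Lemma 4 and bounded convergence.

Fix $s$ such that, almost surely, (B2) and (B3) hold at $s$ and $s$ is a Lebesgue point of $c$. By Fubini's theorem, almost every $s$ qualifies. Put $s'=s+\alpha^2$.

*Step 2: the state at $s'$ stays away from the boundaries.* The states $S^\alpha_{s'}$ are tight, by Lemma 6(a). For a state $x$, define the continuous function
$$\operatorname{gap}(x,g)=\min_k\min\big(u^k(a_k,e_k)-p_k,\ p_k-d^k(a_k,e_k)\big).$$
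Let $0<\delta<g^-/2$. Since $\operatorname{gap}(S^\alpha_{s'},g^\alpha_{s'})\ge0$, (B3) gives $\mathbb P(\operatorname{gap}(S^\alpha_{s'},g_s)\le-\delta)\to0$.

Now let $0<h<1$ and $s''=s'-h\alpha^2$, and consider asset $k$.

- Suppose it is observed in $(s'',s']$. By (9), its position at $s'$ then has modulus at most $g^-/2$, outside an event of probability at most $Ch$.
- Suppose it is not. Its age and sign at $s'$ are then determined by its state at $s''$. By Lemma 7, its position is the position at $s''$, plus a variable that is Gaussian given $\mathcal F_{s''}$ with variance at least $h/K$, plus $o_{\mathbb P}(1)$.

Consequently,
$$\limsup_{\alpha\to0}\mathbb P\big(\operatorname{gap}(S^\alpha_{s'},g_s)<\delta\big)\le Ch+C\delta/\sqrt h .$$
Let $\delta\to0$ and then $h\to0$. Every limit in law $(x,\bar g)$ of $(S^\alpha_{s'},g_s)$ thus satisfies $x\in\mathcal S(\bar g)$ a.s.

*Step 3: comparison with the frozen model.* Take a sequence that attains the limit superior in (10), and along which
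$$\big(\Gamma^\alpha_s,c_s,g_s,\pi_s(\phi),S^\alpha_{s'}\big)\Rightarrow\big(\Gamma,\bar c,\bar g,\pi_{\bar c,\bar g}(\phi),x\big).$$
The Brownian motion $W^{\alpha,s'}$ is independent of the vector on the left. By Lemma 7, the rescaled increments of $Y$ and $Y^c$ after $s'$ differ from $c_s^{1/2}W^{\alpha,s'}$ by $o_{\mathbb P}(1)$, locally uniformly. By (B3), $g^\alpha_{s'+\alpha^2v}\to g_s$ locally uniformly in $v$.

Restart the rule (2) at $s'$ from $S^\alpha_{s'}$, and compute $\Xi^\alpha_{s'+L\alpha^2}$ with $\tau^-_{kl}\vee s'$ in place of $\tau^-_{kl}$. By Lemma 6(a), this changes it with probability at most $Ce^{-L/C}$. By Step 2 and Lemma 8, the modified variable converges in law, jointly with the vector above. Its limit is $\Xi_L$ in the frozen model $(\bar c,\bar g)$, started from $x$ and driven by an independent Brownian motion. Conditioning on $(\Gamma,\bar c,\bar g,x)$ gives (10). ∎

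### 6.5 Joint convergence of the martingale and the states at the jumps

Fix $\varepsilon\in(0,1)$. Let $T_1<T_2<\cdots$ be the times at which $|\Delta X|>\varepsilon$, and set $T_0=0$. Define
$$M^{\alpha,kl}_t=\int_0^t\big(H^{\alpha,kl}_s-\beta^{kl}_s\big)\,dX^{c,k}_s .$$

**Lemma 10.** *The process $M^\alpha$ and the pairs $(\Xi^\alpha_{T_p},W^{\alpha,T_p})$, for $T_p<1$, converge jointly and stably to $G$ and pairs $(\Xi^p,W^p)$. Conditionally on $\mathcal F$, the limits $G$, $\Xi^p$, $W^p$ are all independent, $\Xi^p$ has law $\pi_{T_p}$, and $W^p$ is a standard Brownian motion.*

*Proof.* By Lemma 6(b) and Kolmogorov's criterion, $M^\alpha$ and its brackets are tight in $C[0,1]$. By Lemma 9, the brackets converge in probability to the right side of (7).

Let $h^{kl}$ be deterministic step functions, and put $\bar M^\alpha=\sum_{k,l}\int h^{kl}dM^{\alpha,kl}$. Let $A$ be the limit of $\langle\bar M^\alpha\rangle_1$. It is bounded by a constant $A_0$. Stop $\bar M^\alpha$ at time $1$, or earlier if its bracket reaches $A_0+1$. The latter has vanishing probability. Then
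$$\mathcal E^\alpha=\exp\big(i\bar M^\alpha+\tfrac12\langle\bar M^\alpha\rangle\big)$$
is a family of uniformly bounded martingales, tight in $C[0,1]$.

Let $\phi_p$ and $\chi_p$ be bounded and continuous, with $\chi_p$ depending only on the path on $[0,L]$. Put
$$\eta^\alpha_p=\mathbf 1_{\{T_p<1\}}\phi_p(\Xi^\alpha_{T_p})\chi_p(W^{\alpha,T_p}),\qquad \eta_p=\mathbf 1_{\{T_p<1\}}\pi_{T_p}(\phi_p)\,\mathbb E\chi_p(W).$$
It suffices to prove that, for every $n\ge0$ and every bounded random variable $\zeta$,
$$\mathbb E\Big[\zeta\,\mathcal E^\alpha_1\prod_{p=1}^n\eta^\alpha_p\Big]\to\mathbb E\Big[\zeta\prod_{p=1}^n\eta_p\Big]. \tag{11}$$
Indeed, (11) with $h=0$ gives convergence, and hence tightness, of each $\Xi^\alpha_{T_p}$ on $\{T_p<1\}$. Applied to $\zeta e^{-A/2}$, it identifies the joint stable limit.

Let $\zeta_t=\mathbb E[\zeta\,|\,\mathcal F_t]$. By the Kunita–Watanabe inequality, $d\langle\zeta,X^{c,k}\rangle_s=\gamma^k_s\,ds$ with $\gamma^k\in L^2(\mathbb P\otimes ds)$. Until $\bar M^\alpha$ is stopped,
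$$d\langle\zeta,\mathcal E^\alpha\rangle_s=i\,\mathcal E^\alpha_s\sum_{k,l}h^{kl}_s\gamma^k_s\big(H^{\alpha,kl}_s-\beta^{kl}_s\big)\,ds .$$
Lemma 9 shows that $\sup_t|\langle\zeta,\mathcal E^\alpha\rangle_t|\to0$ in probability. This supremum is bounded in $L^{4/3}$, by Hölder's inequality and Lemma 6(b), so it tends to zero in $L^1$. Hence, for any bounded stopping times $R_\alpha$ and uniformly bounded $\mathcal F_{R_\alpha}$-measurable variables $\Lambda^\alpha$,
$$\mathbb E\big[\zeta\,\mathcal E^\alpha_1\Lambda^\alpha\big]-\mathbb E\big[\zeta_{R_\alpha}\mathcal E^\alpha_{R_\alpha}\Lambda^\alpha\big]\to0. \tag{12}$$
Taking $R_\alpha=0$ proves (11) for $n=0$.

Let $n\ge1$ and assume (11) for $n-1$. Write $T=T_n$ and define the predictable process
$$\Gamma^\alpha_s=\mathbf 1_{\{s>T_{n-1}+L\alpha^2\}}\prod_{p=1}^{n-1}\eta^\alpha_p .$$
With probability tending to one, $\prod_{p=1}^n\eta^\alpha_p=\Gamma^\alpha_T\eta^\alpha_n$. Apply (12) with $R_\alpha=(T\wedge1)+L\alpha^2$. By right-continuity of $\zeta_t$ and tightness of $\mathcal E^\alpha$, we may replace $\zeta_{R_\alpha}\mathcal E^\alpha_{R_\alpha}$ by its value at $T\wedge1$. Conditioning on $\mathcal F_{T\wedge1}$ shows that the left side of (11) equals
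$$\mathbb E\chi_n(W)\cdot\mathbb E\big[\mathbf 1_{\{T<1\}}\zeta_T\,\mathcal E^\alpha_T\,\Gamma^\alpha_T\,\phi_n(\Xi^\alpha_T)\big]+o(1).$$

For predictable $V$, the compensation formula gives
$$\mathbb E\big[\mathbf 1_{\{T<1\}}|V_T|\big]\le\varepsilon^{-2}\kappa(\varepsilon)\,\mathbb E\int_0^1|V_s|\,ds .$$
So there is a bounded predictable $q$ with $\mathbb E[\mathbf 1_{\{T<1\}}\zeta_TV_T]=\mathbb E\int_0^1q_sV_s\,ds$ for all bounded predictable $V$. Replacing $\phi_n(\Xi^\alpha_T)$ by $\pi_T(\phi_n)$ therefore changes the expectation by
$$\mathbb E\int_0^1q_s\,\mathcal E^\alpha_s\,\Gamma^\alpha_s\big(\phi_n(\Xi^\alpha_s)-\pi_s(\phi_n)\big)\,ds .$$
This tends to zero by Lemma 9, since $\Gamma^\alpha$ is a bounded multiple of the indicator of an interval.

Now use (12) in the other direction, with $R_\alpha=T\wedge1$. The left side of (11) becomes $\mathbb E[(\zeta\eta_n)\mathcal E^\alpha_1\prod_{p=1}^{n-1}\eta^\alpha_p]+o(1)$. The induction hypothesis, applied to $\zeta\eta_n$, completes the proof. ∎

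### 6.6 Proof of Theorem 1

*Step 1: the error as a stochastic integral.* For a càdlàg adapted $V$, put
$$\mathcal I^{kl}(V)_t=\alpha^{-1}\int_0^t\big(V^l_{s-}-V^l_{\tau^-_{kl}(s)}\big)\,dX^k_s .$$
Let $\overline{HY}_t$ be the sum in (1), taken over all $i,j$, with $X$ stopped at $t$. The overlap indicator of $(i,j)$ is known at time $\tau^k_{i-1}\vee\tau^l_{j-1}$, and the corresponding product of increments vanishes up to that time. The intervals of asset $l$ that meet $I^k_i$ cover it, and their union begins at $\tau^-_{kl}(s)$ for any $s\in I^k_i$. Integrating each product by parts and summing gives
$$\alpha^{-1}\big(\overline{HY}^{kl}_t-[X^k,X^l]_t\big)=\mathcal I^{kl}(X)_t+\mathcal I^{lk}(X)_t. \tag{13}$$
The terms of $\overline{HY}^{kl}_t-HY^{\alpha,kl}_t$ involve an interval containing $t$, and they telescope into at most two products. Hence
$$\big|\overline{HY}^{kl}_t-HY^{\alpha,kl}_t\big|\le2\operatorname{osc}\big(X;[\tau^-_{kl}(t)\wedge\tau^-_{lk}(t),t]\big)^2 . \tag{14}$$
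For fixed $t$, this has expectation $O(\alpha^2)$, by (9) and Lemma 6(b).

*Step 2: decomposition.* Write $X=X_0+X^c+D+N+J$. Here $J$ is the sum of the jumps larger than $\varepsilon$, $N$ is the compensated sum of the other jumps, and $D$ has a derivative bounded by a constant $C_\varepsilon$. We have $d\langle N^k\rangle_t\le\kappa(\varepsilon)\,dt$. By (9) and Lemma 6(b),
$$\mathbb E\sup_{t\le1}|\mathcal I^{kl}(D)_t|^2\le CC_\varepsilon^2\alpha^2,\qquad \mathbb E\sup_{t\le1}|\mathcal I^{kl}(N)_t|^2\le C\kappa(\varepsilon).$$
Next,
$$\mathcal I^{kl}(X^c)=\int\beta^{kl}dX^k+M^{\alpha,kl}+\int\big(H^{\alpha,kl}-\beta^{kl}\big)\,d(D^k+N^k+J^k).$$
The integral against $D^k$ tends to zero uniformly in probability, by Lemma 9. The integral against $N^k$ has second moment at most $C\kappa(\varepsilon)$. Finally, (5) gives
$$\mathcal I^{lk}(J)_t=\sum_{T_p<t}\Delta X^k_{T_p}\,\alpha^{-1}\big(X^l_{t\wedge\tau^+_{kl}(T_p)}-X^l_{T_p}\big).$$
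A fixed $t$ is a.s. not a jump time. By Lemma 6(a), the minimum with $t$ can be omitted with probability tending to one.

Thus the left side of (3) equals $U^{\alpha,\varepsilon}_t+(U^{\alpha,\varepsilon}_t)^\top$, plus $o_{\mathbb P}(1)$, plus a term of second moment at most $C\kappa(\varepsilon)$. Here
$$U^{\alpha,\varepsilon,kl}_t=\int_0^t\beta^{kl}_sdX^k_s+M^{\alpha,kl}_t+\sum_{T_p\le t}\Delta X^k_{T_p}\,\xi^{\alpha,kl}_p,$$
$$\xi^{\alpha,kl}_p=H^{\alpha,kl}_{T_p}-\beta^{kl}_{T_p}+\alpha^{-1}\big(X^l_{\tau^+_{kl}(T_p)}-X^l_{T_p}\big).$$

*Step 3: the large jumps.* Let $T=T_p<1$. The observations from $T$ onwards are determined by $S^\alpha_{T-}$, $\Delta Z_T$, the rescaled increments of $Z$ after $T$, and the boundaries $g^\alpha_{T+\alpha^2v}$. By (B4), these boundaries converge to $g_{T+}$ locally uniformly in $v\ge0$. By Lemma 7, the rescaled increments of $Y$ differ from $c_{T+}^{1/2}W^{\alpha,T}$ by $o_{\mathbb P}(1)$, locally uniformly.

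Under $\pi_T$, almost surely no position lies on a boundary of $g_{T+}$, because age and position have a joint density. Consider data that converge to such a limit. Before any reset, the position of asset $k$ at $T$ is its position at $T-$ plus $\Delta Z^k_T/\alpha$. For small $\alpha$, the assets observed at $T$ and their new signs are therefore exactly those in item 2 of Section 4.3. The resulting states converge to a point of $\mathcal S(g_{T+})$, where Lemma 8 applies.

Lemma 10 and the extended continuous mapping theorem now show that $(M^\alpha,(\xi^\alpha_p)_p)$ converges stably to $(G,(\xi_{T_p})_p)$. Hence $U^{\alpha,\varepsilon}$ converges stably, at finitely many times, to the process (4) with its sum restricted to $|\Delta X_T|>\varepsilon$.

*Step 4: conclusion.* The omitted part of the sum in (4) has second moment at most
$$C\,\mathbb E\sum_{T\le1}|\Delta X_T|^2\mathbf 1_{\{|\Delta X_T|\le\varepsilon\}}\le C\kappa(\varepsilon).$$
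Letting $\varepsilon\to0$ proves (3).

Suppose now that $X$ is continuous. Then $N=J=0$, and Step 2 and Lemma 10 give convergence of (13) as a process. Lemma 6(a), applied at the times $j\alpha^2$, gives
$$\sup_{t\le1}\big(t-\tau^-_{kl}(t)\big)=O_{\mathbb P}\big(\alpha^2\log(1/\alpha)\big). \tag{15}$$
The paths of $X$ are Hölder continuous of every order below $1/2$. So (14) is $o_{\mathbb P}(\alpha)$ uniformly in $t$. ∎

### 6.7 Proofs of the remaining statements

*Proof of Corollary 2.* The pair $(X',Z)$ satisfies (B1)–(B3), with the same $c$, $g$ and observation times. Since $X'$ is continuous, Theorem 1 gives the stated limit for its Hayashi–Yoshida estimator.

By (15), the increments of $X'$ over the intervals $[\tau^-_{kl}(t),t]$, $t\le 1$, and their subintervals are uniformly $o_{\mathbb P}(\alpha^\gamma)$ for every $\gamma<1$. So, with probability tending to one, the truncation deletes exactly the increments that contain a jump. The remaining increments are those of $X'$. After telescoping, $\widetilde{HY}^\alpha$ differs from the estimator for $X'$ by a number of products that is bounded in terms of the number of jumps. Each product is $o_{\mathbb P}(\alpha^{2\gamma})$, uniformly in $t$. Take $\gamma>1/2$. ∎

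*Proof of Corollary 5.* In the frozen model, replace $B$ by $-B$ and reverse all initial positions and signs. The observation times are unchanged and $H$ becomes $-H$. By Lemma 4, the limit law does not depend on the initial state. Hence $H$ is symmetric under $\pi_{c,g}$. ∎

*Proof of Proposition 3.* Let $(X^1,X^2,w)$ be a standard Brownian motion in $\mathbb R^3$. Set $Z^1=w$ and $Z^2_t=w_t+\min(3t,1)$. By (13) and (14), the increment of the normalized error over $[2/3,1]$ equals $o_{\mathbb P}(1)$ plus
$$\Theta^\alpha=\int_{2/3}^1H^{\alpha,12}_sdX^1_s+\int_{2/3}^1H^{\alpha,21}_sdX^2_s .$$
This family is bounded in $L^4$, so convergence in law would force its second moments to converge. The observation times are independent of $X$, which gives
$$\mathbb E(\Theta^\alpha)^2=\int_{2/3}^1\Big(\sum_{k=1}^2\alpha^{-2}\,\mathbb E\big[s-\tau^-_k(s)\big]+\mathbb EQ^\alpha_s\Big)ds,\qquad Q^\alpha_s=\alpha^{-2}\sum_{k\ne l}\big(\tau^-_k(s)-\tau^-_{kl}(s)\big).$$
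All these rescaled times have uniformly bounded moments, by Lemma 6(a). The mean ages converge by Step 1 of Section 6.3, which involves only one asset at a time. It remains to study $Q^\alpha$. After time $1/3$, the observations of asset 1 occur when $w\in\alpha\mathbb Z$, and those of asset 2 when $w\in\alpha\mathbb Z-1$.

Suppose $1/\alpha\in\mathbb N$. The two grids coincide. At the first observation of asset 1 after time $1/3$, both positions are zero, and the assets are observed together from then on. So $Q^\alpha_s=0$ with probability tending to one, and $\mathbb EQ^\alpha_s\to0$.

Suppose $1/\alpha\in\mathbb N+\frac12$. The grids are now at distance $\alpha/2$. Choose $L$ such that $\tau^-_{12}(s)\ge s-L\alpha^2$ with probability at least $3/4$. On that event, for small $\alpha$,
$$\big|w_{\tau^-_1(s)}-w_{\tau^-_{12}(s)}\big|\ge\alpha/2 .$$
Choose $\delta>0$ such that, with probability at least $3/4$, a standard Brownian motion on $[0,L]$ moves by less than $1/2$ over every interval of length at most $\delta$. By scaling, $\mathbb P(Q^\alpha_s\ge\delta)\ge1/2$. Hence $\liminf\mathbb EQ^\alpha_s\ge\delta/2$ along this sequence, and $\mathbb E(\Theta^\alpha)^2$ does not converge. ∎

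## References

Bibinger, M. and Vetter, M. (2015). Estimating the quadratic covariation of an asynchronously observed semimartingale with jumps. *Annals of the Institute of Statistical Mathematics* 67, 707–743.

Clinet, S. and Potiron, Y. (2021). Estimation for high-frequency data under parametric market microstructure noise. *Annals of the Institute of Statistical Mathematics* 73, 649–669.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Fukasawa, M. (2010). Realized volatility with stochastic sampling. *Stochastic Processes and their Applications* 120, 829–852.

Gobet, E. and Stazhynski, U. (2018). Central limit theorem for discretization errors based on stopping time sampling. Preprint.

Hayashi, T. and Yoshida, N. (2005). On covariance estimation of non-synchronously observed diffusion processes. *Bernoulli* 11, 359–379.

Hayashi, T. and Yoshida, N. (2011). Nonsynchronous covariation process and limit theorems. *Stochastic Processes and their Applications* 121, 2416–2454.

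Jacod, J. (2008). Asymptotic properties of realized power variations and related functionals of semimartingales. *Stochastic Processes and their Applications* 118, 517–559.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Koike, Y. (2016). Quadratic covariation estimation of an irregularly observed semimartingale with jumps and noise. *Bernoulli* 22, 1894–1936.

Li, Y., Mykland, P. A., Renault, E., Zhang, L. and Zheng, X. (2014). Realized volatility when sampling times are possibly endogenous. *Econometric Theory* 30, 580–605.

Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scandinavian Journal of Statistics* 36, 270–296.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis* 12, 211–227.

Potiron, Y. and Mykland, P. A. (2017). Estimation of integrated quadratic covariation with endogenous sampling times. *Journal of Econometrics* 197, 20–41. arXiv:1507.01033.

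Robert, C. Y. and Rosenbaum, M. (2012). Volatility and covariation estimation when microstructure noise and trading times are endogenous. *Mathematical Finance* 22, 133–164.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vetter, M. and Zwingmann, T. (2017). A note on central limit theorems for quadratic variation in case of endogenous observation times. *Electronic Journal of Statistics* 11, 963–980.
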